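# How Much May a Prefetch Cost? Sharp Thresholds for Optimistic Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic caching uses an untrusted prediction of the next request to obtain regret $O(\sqrt{CM})$ over any horizon $T$, where $C$ is the cache size and $M$ is the number of wrong predictions. This guarantee assumes that prefetching is free. We determine how much of it survives when a fetch costs $\lambda$ times as much as a miss. It survives, up to an additive term independent of $T$ and $M$, if and only if $\lambda\le 1/2$. For fixed $\lambda\in(1/2,1)$, the minimax regret under perfect predictions has order $\sqrt{T/C}$, so it *decreases* with the cache size. For $\lambda\ge1$ it has order $\sqrt{\lambda CT}$, as it does without predictions. In the middle range we also find the tight dependence on $M$ and, for large caches, the exact leading constant. That constant jumps at each of the prices $2/3,3/4,4/5,\dots$

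## 1 Introduction

A cache benefits from a prediction by fetching a file before it is requested, and fetching consumes bandwidth. Mhaisen, Sinha, Paschos and Iosifidis [1] gave whole-file caching policies whose regret depends only on the prediction error. They do not charge for fetches, and they leave the balance between hits and prefetching costs as an open problem. This paper shows how far their guarantee can be extended in that direction.

### 1.1 Motivation

Consider a library $\mathcal N$ of $N\ge 2C$ files and the cache states $\mathcal X=\{x\in\{0,1\}^N:\|x\|_1\le C\}$. An oblivious adversary fixes one-hot requests $\theta_t$ and predictions $\tilde\theta_t$. A *mistake* is a slot with $\tilde\theta_t\ne\theta_t$. In slot $t$, a randomized policy sees $\tilde\theta_t$, chooses $x_t\in\mathcal X$, and then observes $\theta_t$. Starting from $x_0=0$, it pays

$$
\mathrm{cost}_t=1-\langle\theta_t,x_t\rangle+\lambda\|(x_t-x_{t-1})^+\|_1 .
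$$

Let $L_t$ be the number of misses of the best fixed cache on the first $t$ requests. The regret is

$$
R_T=\mathbb E\sum_{t=1}^T\mathrm{cost}_t-L_T .
$$

We write $\mathcal R(T,M)$ for its minimax value over inputs with at most $M\le T$ mistakes.

At $\lambda=0$, the bound of [1] reads $R_T\le2\sqrt{2CM}$. That paper also permits probabilistic predictions. Our upper bounds cover them, because replacing each prediction by its mode produces at most $2\sum_t\|\theta_t-\tilde\theta_t\|_2^2$ mistakes.

One might expect the guarantee to persist whenever a fetch is cheaper than a miss. However, a fetch also evicts a file, and a one-step prediction does not say which file to evict.

### 1.2 Methodology and Contributions

We establish three regimes. The constants hidden in the table are absolute. The first row holds for all sufficiently large $M$, and the other two hold for all sufficiently large $T$ and every $M$.

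| Fetch price | Order of $\mathcal R(T,M)$ |
|---|---|
| $0\le\lambda\le\frac12$ | $\sqrt{CM}$ |
| $\frac12<\lambda<1$ | $\min\{C,\frac1{1-\lambda}\}\sqrt{\frac{(2\lambda-1)T}{C}}+\sqrt{C\min\{T,\frac M{1-\lambda}\}}$ |
| $\lambda\ge1$ | $\sqrt{\lambda CT}$ |

In the middle regime, let $k=\lfloor1/(1-\lambda)\rfloor$, and let $g_k$ be the expected sum of the largest $\lceil k/2\rceil$ of $k$ independent standard Gaussians. For $C\ge k$, we show that as $T\to\infty$ the value $\mathcal R(T,0)$ is within a factor $\sqrt{1+k/(2C)}$ of

$$
g_k\sqrt{\lambda(2\lambda-1)\,T/C}.
$$

At $\lambda=2/3$ the bounds coincide for every $C\ge2$, and $\mathcal R(T,0)\sim\sqrt{T/(2\pi C)}$.

The integer $k$ is the number of files that the adversary can afford to keep tied at the boundary of the optimal cache. We construct a request process with $k$ such files on which prefetching cannot make a profit (Sec. 3). With $k+1$ tied files, a simple prefetching rule beats the benchmark by a constant factor (Sec. 4). The matching upper bounds build on this fact (Secs. 5 and 6).

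**Notation.** Let $\Theta_t=\sum_{s\le t}\theta_s$, and let $\Theta_t(A)$ be the total count of the files in $A$. We write $\Phi_c(v)$ for the sum of the $c$ largest entries of $v$ and put $\Phi=\Phi_C$. Thus $L_t=t-\Phi(\Theta_t)$, which grows by $0$ or $1$ per slot. The expected cost of a policy $P$ in slots $s+1,\dots,t$ is $P(s,t]$. The notation $O(\cdot)$ hides absolute constants, while $O_*(\cdot)$ and $o(\cdot)$ may depend on $N,C,\lambda$.

For a standard Gaussian $Z\in\mathbb R^k$, put $g(k,c)=\mathbb E\Phi_c(Z)$. This is concave in $c$ and equals $g(k,k-c)$, so $g_k=\max_c g(k,c)$. The sequence $g_k$ is strictly increasing, with $g_2=1/\sqrt\pi$ and $g_3=3/(2\sqrt\pi)$. Pairing the coordinates gives $g(2c,c)\ge c/\sqrt\pi$, and summing their positive parts gives $g_k\le k/\sqrt{2\pi}$.

## 2 Background and Related Work

### 2.1 Caching with Fetch Costs

Without predictions or fetch costs, the minimax regret is $\Theta(\sqrt{CT})$ [2, 3]. Daniely and Mansour [4] bounded the regret including fetch costs. Mukhopadhyay and Sinha [5] improved their bound to $O(\sqrt{(1+\lambda)CT}\,\ln^{1/4}(N/C))$; see also [6]. These policies use no predictions. Conversely, the optimistic regret bounds of [1, 7, 8] do not include a price per fetch. Learning-augmented paging [9] counts fetches, but measures a competitive ratio.

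### 2.2 Lookahead and Switching

A perfect prediction is one step of lookahead. Zhang et al. [10] prove an $\Omega(\sqrt T)$ regret lower bound with lookahead and switching costs for general convex losses. This does not settle caching, where we show that the answer depends on the price. They also show that following the current minimizer is optimal when the loss grows at least twice as fast as the movement cost. That argument explains why $\lambda\le1/2$ is easy when $C=1$ and $M=0$. For larger caches the minimizer is not unique, and the difficulty lies in choosing one.

### 2.3 Techniques

Our lower bounds use dual prices, as in the theory of arbitrage under transaction costs [11]. Transaction costs are known to modify the limiting variance there too [12]. The upper bounds use perturbed leaders [13], their smoothed potentials [14], and aggregation of online algorithms [15, 16]. Lemma 7 is a variant of the asymmetric aggregation rules in [4, 17]. The shrinking noise of Sec. 6 is related to random playouts [18].

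## 3 Achievable Regret with Costly Prefetching

A worst-case regret bound at horizon $T$ also holds at every earlier time. Indeed, a shorter input can be extended by correctly predicted requests for a file in its best cache, and this cannot reduce the regret.

Both lower bounds rest on the following pathwise inequality.

**Lemma 1.** *For any $w_1,\dots,w_{T+1}\in[0,\lambda]^N$,*

$$
\sum_{t=1}^T(1-\mathrm{cost}_t)\le\sum_{t=1}^T\langle\theta_t+w_{t+1}-w_t,\;x_t\rangle .
$$

*Proof.* Use $\lambda\|(x_t-x_{t-1})^+\|_1\ge\langle w_t,x_t-x_{t-1}\rangle$ and sum by parts, noting that $x_0=0$ and $\langle w_{T+1},x_T\rangle\ge0$. ∎

We call the left side the *net reward*.

**Theorem 1.** *Let $\lambda>1/2$. Let the integers $1\le c<k$ satisfy $k(1-\lambda)\le1$, $c\le C$ and $C-c+k\le N$. If $\lambda>1$, require also $c=C$. Then*

$$
\liminf_{T\to\infty}\frac{\mathcal R(T,0)}{\sqrt T}\ \ge\ g(k,c)\sqrt{\frac{\lambda(2\lambda-1)}{C-c+\lambda k}} .
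$$

*Proof.* Choose disjoint sets of files $A$ and $K$ of sizes $k$ and $C-c$, and put $q=1/(\lambda k)$. Let $a_1,a_2,\dots$ be the stationary Markov chain on $A$ that moves to each other state with probability $q$. It stays put with probability $1-(k-1)q$, which is nonnegative exactly when $k(1-\lambda)\le1$.

Requests arrive in rounds and are perfectly predicted. Round $j$ requests each file of $K$ independently with probability $q$, in a fixed order, and then requests $a_j$. We run $J$ rounds.

*The policy.* Let $w_t$ be $\lambda$ times the indicator of the files requested from slot $t$ to the end of its round. An extra, unplayed round defines the final price vector.

If $t$ is not the last slot of its round, then $\theta_t+w_{t+1}-w_t=(1-\lambda)\theta_t$. Such slots occur only when $\lambda\le1$, so each contributes at most $1-\lambda$ in Lemma 1.

If $t$ ends round $j$, condition on the first $j$ rounds and on the policy's randomness. This fixes $x_t$. The conditional mean of $\theta_t+w_{t+1}-w_t$ is $\lambda q=1/k$ on $(A\cup K)\setminus\{a_j\}$. At $a_j$ it is

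$$
1-\lambda+\lambda\bigl(1-(k-1)q\bigr)=1/k,
$$

and elsewhere it is zero. The slot therefore contributes at most $C/k$. The expected net reward is at most

$$
J\Bigl(\frac Ck+(1-\lambda)q(C-c)\Bigr)=J\Bigl(\frac ck+q(C-c)\Bigr).
$$

*The benchmark.* Let $Y_J=\sum_{j\le J}(e_{a_j}-\mathbf 1/k)\in\mathbb R^A$. Caching $K$ and the $c$ most requested files of $A$ earns $J(c/k+q(C-c))+\mathbb E\Phi_c(Y_J)$ hits in expectation. The expected regret is thus at least $\mathbb E\Phi_c(Y_J)$.

The transition matrix is $\mu I+(1-\mu)\mathbf 1\mathbf 1^\top/k$, where $\mu=1-1/\lambda\in(-1,1)$. The summands of $Y_J$ have lag-$h$ covariance $\mu^{|h|}(I-\mathbf 1\mathbf 1^\top/k)/k$, and

$$
\sum_{h\in\mathbb Z}\mu^{|h|}=\frac{1+\mu}{1-\mu}=2\lambda-1 .
$$

By the central limit theorem for finite Markov chains, $Y_J/\sqrt J$ converges in law to $\sqrt{(2\lambda-1)/k}\,(Z-\bar Z\mathbf 1)$, where $\bar Z$ is the average entry of $Z$. Its second moments are bounded, so

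$$
\mathbb E\Phi_c(Y_J)=(1+o(1))\,g(k,c)\sqrt{(2\lambda-1)J/k}.
$$

*The horizon.* Take $J=\lfloor(T-T^{2/3})/(1+q(C-c))\rfloor$, and freeze the policy's cache after slot $T$. By Hoeffding's inequality, the rounds overrun $T$ with probability $o(1/T)$, and the regret is then $O_*(T)$. Otherwise the policy's worst-case bound at horizon $T$ applies. That bound is therefore at least $\mathbb E\Phi_c(Y_J)-o(1)$. Finally, $J/k\sim\lambda T/(C-c+\lambda k)$. ∎

The second bound shows that fetch costs amplify prediction errors.

**Theorem 2.** *Let $0\le\lambda<1$ and $S=\min\{T,\lfloor M/(2(1-\lambda))\rfloor\}$. As $S\to\infty$,*

$$
\mathcal R(T,M)\ge(1-o(1))\sqrt{CS/(2\pi)} .
$$

*Proof.* Let $u$ be the uniform distribution on $2C$ files. In each of $S$ slots, draw the prediction independently from $u$. The request equals the prediction with probability $\lambda$ and is otherwise a fresh draw from $u$.

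Set $w_t=\lambda\tilde\theta_t$, using an extra draw for $w_{S+1}$. Given everything that determines $x_t$, the mean of $\theta_t+w_{t+1}-w_t$ is $u$. By Lemma 1, the expected net reward is at most $S/2$.

The requests are i.i.d. uniform, so $\mathbb E\Phi(\Theta_S)-S/2\sim g(2C,C)\sqrt{S/(2C)}\ge\sqrt{CS/(2\pi)}$. More than $M$ mistakes occur with probability at most $e^{-(1-\lambda)S/3}$, and those inputs contribute $o(1)$ to the expected regret. ∎

**Discussion.** Theorem 1 with $k=2$, $c=1$ rules out horizon-free regret for $1/2<\lambda\le1$. For $\lambda\ge1$, the choice $k=2C$, $c=C$ gives $(1-o(1))\sqrt{(2\lambda-1)CT/(2\pi)}$ even with perfect predictions. When $\lambda<1$, the chain must avoid repeating its last request, so that a prefetched file is worth less afterwards than the file it replaced. Beyond $k=1/(1-\lambda)$ the required repeat probability would be negative. We next show that every request sequence faces this obstruction.

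## 4 Caching through Token Passing (`Token-Cache`)

From now on $\lambda<1$ unless stated otherwise, and $\varepsilon=1-\lambda$. A slot then costs at most $2C$.

Take disjoint sets of files $K$ and $A$ with $|K|<C<|K|+|A|$. Put $c=C-|K|$ and $m=|A|-c$.

> **`Token-Cache`$(K,A)$.** Give a token to some file $z\in A$. Cache $K$, $z$, and $c-1$ uniformly random other files of $A$. Whenever a file $i\in A$ is predicted, fetch it in place of the token holder if it is absent. In either case, pass the token to $i$.

This is most-recently-used eviction inside $A$, started from a random state.

**Lemma 2.** *With at most $M$ mistakes, the expected cost of `Token-Cache` through slot $t$ is at most*

$$
C+\frac m{|A|-1}\bigl(\lambda\Theta_t(A)+2M\bigr)+\Theta_t\bigl(\mathcal N\setminus(K\cup A)\bigr).
$$

*Proof.* Passing the token from $z$ to $i$ applies the transposition $(z\ i)$ to the cache. By induction, the cached part of $A$ is uniform among the $c$-subsets containing the token holder. Every other file of $A$ is thus absent with probability $m/(|A|-1)$. At most $\Theta_t(A)+M$ predictions lie in $A$, and a request in $A$ can miss only on a mistake. The initial load costs at most $C$. ∎

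We need two standard tools, adapted from [13] and [15, 16]. The Appendix proves them in the form used here.

**Lemma 3.** *For any $\lambda\ge0$ and $\Lambda\ge(1+\lambda)C$, there is a policy $F$ that ignores predictions and satisfies $F(0,t]\le L_t+6\sqrt{(1+\lambda)C\Lambda}$ whenever $L_t\le\Lambda$.*

**Lemma 4.** *Given finitely many policies $P_j$, a prior $(\pi_j)$ and $0<\delta\le1/2$, there is a policy $H$ such that, for all $j$ and $t$,*

$$
H(0,t]\le(1+2\delta)P_j(0,t]+\frac{3C}\delta\ln\frac1{\pi_j}.
$$

Fix an integer $k\ge2$ with $(k+1)\varepsilon>1$, and define

$$
\alpha=1-\frac{\lambda(k+1)}k>0,\qquad \gamma=\frac{\alpha\varepsilon}{12},\qquad \Lambda_0=\frac{100\,C(C+k+2)^2\ln^2N}{\gamma^2}.
$$

At time $t$, rank the counts as $n_1\ge\dots\ge n_N$, breaking ties by file index. A rank $i\le C$ is *contested* if $n_i\le n_{C+1}+\gamma L_t$. A rank $i>C$ is contested if $n_i\ge n_C-\gamma L_t$. The contested ranks, if there are any, form an interval containing $C$ and $C+1$. Time $t$ is *crowded* if more than $k$ ranks are contested.

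**Lemma 5.** *Let $\Lambda\ge\Lambda_0$ and $\Lambda\ge8M/(\varepsilon\min\{1,\alpha k\})$. There is a policy $H$ such that, on inputs with at most $M$ mistakes:*

*(a) if $L_t\le\Lambda$, then $H(0,t]\le L_t+O(\sqrt{C\Lambda})$;*

*(b) if $L_t\ge\Lambda$ and $t$ is crowded, then $H(0,t]\le(1-\gamma/2)L_t$.*

*Proof.* Consider the token policies with $|A|=k+1$ or $A=\mathcal N\setminus K$. There are at most $N^{C+k+1}$ of them. Apply Lemma 4 with $\delta=\sqrt{C/\Lambda}$, giving prior $1/2$ to $F$ and dividing the rest equally among these policies. Comparison with $F$ proves (a).

For (b), write $L=L_t$. We first find a token policy of cost at most $C+(1-\gamma)L$.

If $n_C\le\varepsilon L/2$, let $K$ be the top $C-1$ files and $A$ all the others. Since $2M\le\varepsilon L/4$, Lemma 2 bounds the cost by

$$
C+\lambda(L+n_C)+2M\le C+(1-\varepsilon/4)L .
$$

Otherwise $\gamma L<\alpha n_C/6$. Let $A$ consist of $k+1$ consecutive contested ranks including $C$ and $C+1$, and let $K$ be the files ranked above $A$. All counts in $A$ lie within $(1\pm\alpha/6)n_C$. The benchmark misses the requests for $m\ge1$ files of $A$ and for all files outside $K\cup A$. By Lemma 2, the token policy's cost minus $C+L$ is at most

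$$
m\Bigl[(1-\alpha)\Bigl(1+\frac\alpha6\Bigr)n_C+\frac{2M}k-\Bigl(1-\frac\alpha6\Bigr)n_C\Bigr]
\le m\Bigl[\frac{2M}k-\frac{2\alpha}3n_C\Bigr]\le-\gamma L .
$$

The last step uses $2M/k\le3\gamma L$ and $2\alpha n_C/3>4\gamma L$.

Now $C=\delta^2\Lambda$ and $C/\delta=\delta\Lambda\le\delta L$. Lemma 4 therefore gives

$$
H(0,t]\le(1-\gamma)L+5\delta L\,(C+k+2)\ln N .
$$

The last term is at most $\gamma L/2$ because $\Lambda\ge\Lambda_0$. ∎

**Discussion.** The usual lower bounds for caching create many nearly tied files. With good predictions and $\lambda<1$, a tie among more than $1/(1-\lambda)$ files instead lets the policy beat the benchmark by a constant factor. It remains to handle ties among few files.

## 5 Caching with Cheap Fetches (`Duel-Cache`)

Both remaining policies draw a random map $y$ from count vectors to $\mathcal X$ once, and then play the optimistic update $x_t=y(\Theta_{t-1}+\tilde\theta_t)$, as in [1]. Put $y_t=y(\Theta_t)$.

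**Lemma 6.** *Let $P$ be such a policy and let $\Psi\ge\Phi$. Suppose that, for every $t\in(s,T]$ and every file $i$,*

$$
\mathbb E\|y(\Theta_{t-1}+e_i)-y_{t-1}\|_1\le\beta, \tag{1}
$$

$$
\mathbb E\bigl[\langle\theta_t,y_t\rangle-\lambda\|(y_t-y_{t-1})^+\|_1\bigr]\ge\Psi(\Theta_t)-\Psi(\Theta_{t-1})-\xi, \tag{2}
$$

*where $\xi\ge0$. Then $P(s,T]\le L_T-L_s+(\Psi-\Phi)(\Theta_s)+\xi T+6\beta M+C$.*

*Proof.* Summing (2) bounds the cost of the sequence $(y_t)$ on $(s,T]$ by $L_T-L_s+(\Psi-\Phi)(\Theta_s)+\xi T$. Replacing $y_s$ by $x_s$ adds at most $C$. For $t>s$, replacing $y_t$ by $x_t$ adds at most $3\|x_t-y_t\|_1$. This distance vanishes except on mistakes, where its mean is at most $2\beta$ by (1). ∎

The next lemma, proved in the Appendix, lets us change from one policy to another at a time chosen in hindsight. Its overhead does not grow with the time spent after the change.

**Lemma 7.** *Let $H,P$ be policies, $0<\delta\le1$, and $\tau$ a stopping time of the input. There is a policy $Q$ that follows $H$ through slot $\tau$ and satisfies, for all $\tau\le s\le T$,*

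$$
Q(0,T]\le H(0,\tau]+(1+\delta)H(\tau,s]+P(s,T]+20C/\delta .
$$

At $\lambda=1/2$, three tied files already form a crowd. It suffices to hedge between two.

> **`Duel-Cache`$(B)$.** Draw $U$ uniformly from $[-B,B]$, where $B$ is a positive integer. The cache $y(\Theta)$ contains the top $C-1$ files. Let $a<b$ be the indices of the files at ranks $C$ and $C+1$. The last position holds $a$ if $\Theta(a)-\Theta(b)>U$, and holds $b$ otherwise.

**Theorem 3.** *For $\lambda\le1/2$, there is a policy that knows neither $T$ nor $M$ and guarantees*

$$
R_T=O\bigl(\sqrt{CM}+C^2\ln N\bigr).
$$

*Proof.* Costs increase with $\lambda$, so assume $\lambda=1/2$. Suppose first that $M$ is known. Take $k=2$, so that $\alpha=1/4$ and $\gamma=1/96$. Set $\Lambda=\lceil\Lambda_0\rceil+96M$ and $B=\lceil\sqrt{M+1}\rceil$. Then Lemma 5 applies, and $\gamma\Lambda\ge B+2$.

Let $P$ be `Duel-Cache`$(B)$. With $d=n_C-n_{C+1}$, define

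$$
\Psi(\Theta)=\Phi(\Theta)+\frac{((B-d)^+)^2}{4B}\le\Phi(\Theta)+\frac B4 .
$$

We claim that (1) and (2) hold with $\beta=1/B$ and $\xi=0$ whenever $t-1$ is not crowded and $L_{t-1}\ge\Lambda$. Consider adding one request for a file $i$ to $\Theta_{t-1}$.

If $d\ge B+1$, then almost surely the cache is the same top-$C$ set before and after, and $\Psi=\Phi$ at both points. The claim follows.

If $d\le B$, only ranks $C$ and $C+1$ are contested. Hence $n_{C-1}>n_C+2$ and $n_{C+2}<n_{C+1}-2$, where these ranks exist. The request changes neither the top-$(C-1)$ set nor the pair $\{a,b\}$, and the claim is immediate for $i\notin\{a,b\}$.

For $i\in\{a,b\}$, let $v$ be its count minus the count of the other file. It is cached with probability $p(v)=\Pr(U<v)$, which is affine between consecutive integers and has slope at most $1/(2B)$. This gives (1). Up to a term independent of $v$, the potential equals $\mathbb E(v-U)^+$. Its increase is

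$$
\int_v^{v+1}p=p(v+1)-\tfrac12\bigl(p(v+1)-p(v)\bigr),
$$

which is exactly the left side of (2). This proves the claim.

Let $H$ come from Lemma 5, and let $\tau$ be the first time with $L_\tau=\Lambda$. Play the policy $Q$ of Lemma 7 with $\delta=\gamma/2$. There are three cases.

- If $\tau>T$, Lemma 5(a) gives $R_T=O(\sqrt{C\Lambda})$.
- If $\tau\le T$ and no time in $[\tau,T]$ is crowded, take $s=\tau$. Lemmas 5(a) and 6 give $R_T=O(\sqrt{C\Lambda}+B+M/B+C)$.
- Otherwise, let $s$ be the last crowded time in $[\tau,T]$. Lemma 5(b) gives $(1+\delta)H(0,s]\le L_s$. Slot $s+1$, if present, costs at most $2C$, and Lemma 6 applies after it. Hence $R_T=O(B+M/B+C)$.

Each bound is $O(\sqrt{CM}+C^2\ln N)$.

For unknown $M$, use the budgets $M_j=2^j\lceil C^3\ln^2N\rceil$ for $j\ge0$, and restart when run $j$ has seen $M_j$ mistakes. The benchmarks of the runs sum to at most $L_T$. Their regret bounds $O(\sqrt{CM_j})$ form a geometric series with the required sum. ∎

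**Discussion.** Theorems 1 and 3 show that $\sup_T\mathcal R(T,0)$ is finite if and only if $\lambda\le1/2$. Up to and including that price, the error-dependent guarantee of [1] holds with fetches paid for, at the expense of a constant factor and an additive constant.

## 6 Caching at Intermediate Prices (`Gauss-Cache`)

Let $1/2<\lambda<1$ and $\kappa=2\lambda-1$. We use a perturbed leader in which each request lowers the noise variance of the requested file by $\kappa$.

> **`Gauss-Cache`$(\ell,r)$.** For an integer $\ell$ and a real $r\ge1$, put $\sigma(v)=\sqrt{\kappa(\ell-v)^++r^2}$. Draw independent standard Gaussians $Z_1,\dots,Z_N$. The cache $y(\Theta)$ holds the $C$ files with the largest scores $\Theta(i)+\sigma(\Theta(i))Z_i$.

**Theorem 4.** *Let $1/2<\lambda<1$. Then*

$$
\mathcal R(T,0)\le g_{\lfloor1/\varepsilon\rfloor}\sqrt{\lambda\kappa T/C}+O_*(T^{1/3}), \tag{3}
$$

*and, uniformly in $M\le T$,*

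$$
\mathcal R(T,M)\le\varepsilon^{-1}\sqrt{\kappa T/C}+O\bigl(\sqrt{CM/\varepsilon}\bigr)+O_*(T^{1/3}). \tag{4}
$$

*Proof.* We may assume that $T$ is large. For (3), take $k=\lfloor1/\varepsilon\rfloor$ and $M=0$. For (4), take $k=\lfloor2/\varepsilon\rfloor$, so that $\alpha k=(k+1)\varepsilon-1>1$. In both cases $g_k\le1/\varepsilon$, and Lemma 5 supplies a policy $H$ for $\Lambda=\lceil T^{2/3}+8M/\varepsilon\rceil$.

Put $r^2=T^{2/3}+\varepsilon M$ and fix a positive integer $\ell\le3T$. Let $G_\ell$ follow $H$ through the first time $\tau$ with $L_\tau=\Lambda$, and afterwards follow `Gauss-Cache`$(\ell,r)$ on the cumulative counts. We claim that, whenever the final counts satisfy $n_{C+1}\le\ell-T^{2/3}$,

$$
G_\ell(0,T]-L_T\le g_k\sqrt{\kappa\ell}+O\bigl(\sqrt{CM/\varepsilon}\bigr)+O_*(T^{1/3}). \tag{5}
$$

If $\tau>T$, this follows from Lemma 5(a), so assume $\tau\le T$.

Let $\Psi(\Theta)$ be the expected sum of the $C$ largest scores. Jensen's inequality gives $\Psi\ge\Phi$. Let $\mathcal E$ be the event $\sigma(0)\max_i|Z_i|<\gamma T^{2/3}/2$. Since $\sigma(0)^2\le5T$, we have $\Pr(\mathcal E^c)\le2Ne^{-\gamma^2T^{1/3}/40}$.

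*One request.* Fix a file $i$ with count $u$. Condition on the other scores, and let $b$ be the $C$-th largest of them. With $\varphi$ the standard Gaussian density, define

$$
z=\frac{v-b}{\sigma(v)},\qquad p(v)=\Pr(Z_i>-z),\qquad h(v)=\frac{\varphi(z)}{\sigma(v)},\qquad f(v)=\mathbb E\bigl(v+\sigma(v)Z_i-b\bigr)^+ .
$$

At count $v$, file $i$ is cached with probability $p(v)$, and the conditional potential is $f(v)$ plus a constant. Raising the count from $u$ to $u+1$ causes one fetch with probability $|p(u+1)-p(u)|$, and no change otherwise.

For $v<\ell$ we have $\sigma'=-\kappa/(2\sigma)$ and $z'=1/\sigma+\kappa z/(2\sigma^2)$. The functions $|z|^j\varphi(z)$ are bounded for $j\le2$, so uniformly in $b$,

$$
f'=p-\tfrac\kappa2h,\qquad p'=h+O(r^{-2}),\qquad h'=O(r^{-2}).
$$

For $v>\ell$ we have $f'=p$ and $p'=h$. In particular, (1) holds with $\beta=O(1/r)$.

If $u<\ell$, integration and the identity $(1-\kappa)/2=1-\lambda$ give

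$$
f(u+1)-f(u)=p(u)+(1-\lambda)h(u)+O(r^{-2}),
$$

$$
p(u+1)-\lambda|p(u+1)-p(u)|=p(u)+(1-\lambda)h(u)+O(r^{-2}).
$$

If $u\ge\ell$, at most $C-1$ other files have count above $\ell-T^{2/3}$. On $\mathcal E$, file $i$ is then cached both before and after the increment. The left side of (2) is at least $1-2\Pr(\mathcal E^c)$, while $\Psi$ grows by at most $1$.

Thus (2) holds with $\xi=O(r^{-2})+2\Pr(\mathcal E^c)$. The change of policy costs at most $C$, so Lemma 6 gives

$$
G_\ell(0,T]-L_T\le H(0,\tau]-L_\tau+(\Psi-\Phi)(\Theta_\tau)+O\bigl(\sqrt{M/\varepsilon}\bigr)+O_*(T^{1/3}). \tag{6}
$$

*If $\tau$ is crowded.* We always have $\Psi-\Phi\le N\sigma(0)=O_*(\sqrt T)$. By Lemma 5(b), $H(0,\tau]-L_\tau\le-\gamma T^{2/3}/2$. These two terms have a negative sum for large $T$, and (5) follows.

*If $\tau$ is not crowded.* Let $A$ be the contested files, $K$ the uncontested files among the top $C$, and $c=C-|K|$. Let $\nu$ be the vector of noise terms at time $\tau$. On $\mathcal E$, each has absolute value below $\gamma L_\tau/2$. The $C$ largest scores therefore belong to $K$ and to $c$ files of $A$, which gives

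$$
\Phi(\Theta_\tau+\nu)\le\Phi(\Theta_\tau)+\sum_{i\in K}\nu_i+\Phi_c(\nu_A).
$$

Off $\mathcal E$, this inequality fails by at most $2\|\nu\|_1$, which contributes $o(1)$ in expectation. Adding independent centered noise increases the mean of a convex function, so $\mathbb E\Phi_c(\nu_A)\le\sigma(0)g(|A|,c)\le\sigma(0)g_k$. Hence

$$
(\Psi-\Phi)(\Theta_\tau)\le g_k\bigl(\sqrt{\kappa\ell}+T^{1/3}+\sqrt{\varepsilon M}\bigr)+o(1).
$$

Together with (6) and Lemma 5(a), this proves (5).

*Choosing $\ell$.* Since $n_{C+1}\le T/C$ always holds, the choice $\ell=\lceil T/C+T^{2/3}\rceil$ proves (4).

For (3), take $\ell=\lceil\lambda T/C+2T^{3/4}\rceil$. Then (5) gives the required bound if $n_{C+1}\le\lambda T/C+T^{3/4}$. Otherwise, let $A$ be the final top $C+1$ files. By Lemma 2, `Token-Cache`$(\emptyset,A)$ costs at most

$$
C+\lambda T/C+L_T-n_{C+1}\le L_T+C-T^{3/4}.
$$

Aggregate all token policies with $K=\emptyset$ and $|A|=C+1$ by Lemma 4, using a uniform prior and $\delta=T^{-1/3}$. Apply Lemma 7 to this aggregate and $P=G_\ell$, with stopping time $0$ and the same $\delta$. In the first case, $s=0$ adds only $O_*(T^{1/3})$ to (5). In the second, $s=T$ bounds the regret by $-T^{3/4}+O_*(T^{2/3})<0$. ∎

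**Corollary 1.** *The three orders in Sec. 1.2 hold. Moreover, for $1/2<\lambda<1$ and $C\ge k=\lfloor1/(1-\lambda)\rfloor$,*

$$
\sqrt{\frac C{C+k/2}}-o(1)\ \le\ \frac{\mathcal R(T,0)}{g_k\sqrt{\lambda(2\lambda-1)T/C}}\ \le\ 1+o(1). \tag{7}
$$

*For $\lambda=2/3$ and every $C\ge2$, we have $\mathcal R(T,0)\sim\sqrt{T/(2\pi C)}$.*

*Proof.* The first row follows from Theorems 2 and 3. The third follows from Theorem 1 with $k=2C$, $c=C$, and from Lemma 3 with $\Lambda=T$.

For the lower bound in the middle row, apply Theorem 1 with $k=2c$ and $c=\min\{C,\lfloor1/(2\varepsilon)\rfloor\}\ge\frac14\min\{C,1/\varepsilon\}$. This gives the first term. Theorem 2 gives the second once $S$ exceeds a constant depending on $C$ and $\lambda$. For smaller $S$, the first term dominates when $T$ is large.

For the upper bound, use (4) if $1/\varepsilon\le4C$ and $M\le\varepsilon T$. Otherwise the claimed expression is $\Omega(\sqrt{CT})$, and Lemma 3 suffices.

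Finally, compare (3) with Theorem 1 at $c=\lceil k/2\rceil$, where $C-c+\lambda k\le C+k/2$. For $\lambda=2/3$, $k=3$ and $c=2$, this denominator equals $C$. ∎

**Discussion.** For fixed $\lambda\in(1/2,1)$, perfect predictions reduce the minimax regret by a factor of order $C$, although they cannot improve its dependence on $T$. Since $g_k$ is strictly increasing, (7) shows that the leading constant jumps at $\lambda=1-1/k$ for each $k\ge3$ and all sufficiently large $C$. The first jump occurs for every $C\ge2$: by (3), the constant just below $\lambda=2/3$ is at most two thirds of its value at $2/3$.

## 7 Conclusions and Future Work

Horizon-free optimistic caching is possible exactly when a fetch costs at most half a miss. Between half a miss and one miss, predictions still help, because they limit how many files the adversary can keep tied. From one miss upward, they do not improve the order of the minimax regret.

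The results for $\lambda>1/2$ are asymptotic in $T$, and (7) leaves a gap for finite $C$. We do not claim that the additive term $C^2\ln N$ in Theorem 3 is optimal. Our matching policies aggregate exponentially many token policies, so they establish what is achievable without providing an efficient implementation. Efficient policies, and the corresponding thresholds for unequal file sizes and bipartite networks, remain open.

## A Appendix

### A.1 Proof of Lemma 3

Let $\zeta$ have independent exponential entries of mean $1$, and put $B=\sqrt{(1+\lambda)\Lambda/C}\ge1+\lambda$. In slot $t$, cache the top $C$ entries of $\Theta_{t-1}-B\zeta$. The potential $V_t=t-\mathbb E\Phi(\Theta_t-B\zeta)$ satisfies $V_0\ge0$ and, by Jensen's inequality, $V_t\le L_t+BC$.

Suppose the requested file has count $u$. Condition on the other scores, and let $b$ be their $C$-th largest. At count $v$, the file is absent with probability $\mu(v)=\min\{1,e^{-(v-b)/B}\}$. The request misses with probability $\mu(u)$. It causes a fetch in the next slot with probability $\mu(u)-\mu(u+1)\le\mu(u)/B$. The conditional potential rises by $\int_u^{u+1}\mu\ge e^{-1/B}\mu(u)$. Summing gives

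$$
F(0,t]\le\lambda C+e^{(1+\lambda)/B}(L_t+BC).
$$

The claim follows from $e^x\le1+2x\le3$ on $[0,1]$. ∎

### A.2 Proof of Lemma 4

Simulate all the policies. Their expected slot costs $c_{t,j}\in[0,2C]$ are functions of the input seen so far. Choose which policy to follow using independent randomness, coupling consecutive choices so that the probability of a change equals the total variation distance between their laws. Each change adds at most $C$ to the cost.

Put $\eta=\delta/(2C)$. In slot $t$, follow $P_j$ with probability $p_{t,j}\propto\pi_j\prod_{s<t}(1-\eta c_{s,j})$, and let $\bar c_t=\sum_jp_{t,j}c_{t,j}$. Since $p_{t+1,j}\ge p_{t,j}(1-\eta c_{t,j})$, a change has probability at most $\eta\bar c_t$. Hence $H(0,t]\le(1+\delta/2)\sum_{s\le t}\bar c_s$.

After slot $t$, the logarithm of the total weight is at most $-\eta\sum_{s\le t}\bar c_s$. It is at least $\ln\pi_j-\eta(1+\delta)P_j(0,t]$, because $\ln(1-x)\ge-x-x^2$ on $[0,1/2]$. Combining these three inequalities proves the lemma. ∎

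### A.3 Proof of Lemma 7

Let $h_t,c_t\in[0,2C]$ be the expected slot costs of $H$ and $P$. Put $a_t=(1+\delta)h_t-c_t$ and $\eta=\delta/(20C)$. Define

$$
z_{\tau+1}=0,\qquad z_{t+1}=(z_t+a_t)^+,\qquad p_t=e^{-\eta z_t}.
$$

In slot $t>\tau$, follow $H$ with probability $p_t$ and $P$ otherwise, coupled as in A.2. All sums below are over $\tau<t\le T$ unless restricted further.

Let $V=\sum|p_{t+1}-p_t|$. Since $p_{\tau+1}=1$, the total increase of $p_t$ is at most its total decrease. Therefore

$$
V\le2\eta\sum p_ta_t^+\le4\eta\sum p_th_t .
$$

The function $\psi(z)=\int_0^ze^{-\eta v^+}dv$ is concave, is at most $1/\eta$, and satisfies $\psi'(z_t+a_t)=p_{t+1}$. With $\rho_t=z_{t+1}-z_t-a_t\ge0$, concavity gives

$$
p_{t+1}a_t\le\psi(z_t+a_t)-\psi(z_t)=\psi(z_{t+1})-\psi(z_t)-\rho_t .
$$

Moreover, $\sum\rho_t\ge\sum_{t\le s}\rho_t=z_{s+1}-\sum_{t\le s}a_t\ge-\sum_{t\le s}a_t$. Since $|a_t|\le4C$, we obtain

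$$
\sum p_ta_t\le\frac1\eta+\sum_{t\le s}a_t+4CV .
$$

Consequently,

$$
\begin{aligned}
Q(\tau,T]&\le\sum(c_t+p_ta_t)-\delta\sum p_th_t+CV\\
&\le(1+\delta)H(\tau,s]+P(s,T]+\frac1\eta+(20C\eta-\delta)\sum p_th_t .
\end{aligned}
$$

The last term is zero, and $1/\eta=20C/\delta$. ∎
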